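# How Backpropagation Gives the Hessian-Spectrum of Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the Hessian describe the curvature that an optimizer meets, and linear networks are among the few deep models for which they can be computed. Singh, Monzio Compagnoni and Orvieto stated a bound on every Gauss-Newton eigenvalue of a balanced linear network, with equality for isotropic features. Their derivation diagonalizes a sum of Kronecker products of matrix powers. We give a simpler proof that never forms this matrix. In a balanced network, the forward and backward signals generated by singular vectors stay orthogonal. The gradients they produce are therefore orthogonal, and the bounds are the squared lengths of these gradients, scaled by the data. The argument covers all widths, depths, ranks and datasets. It also yields the results for shallow networks and for least-squares solutions.

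## 1 Introduction

The curvature of the loss limits the step size of gradient descent [1], guides second-order optimizers [2], and motivates training methods that seek flat solutions [3]. For linear networks, Singh, Monzio Compagnoni and Orvieto [4] express it through the singular values of the layers and the norm of the features. Their main theorem, Theorem 3 below, treats balanced networks of any depth, and their conclusions about data follow from it.

Our aim is an elementary proof of this theorem; the formula itself is not ours. The closest earlier work is by Arora, Cohen and Hazan [5, Theorem 1 and Claim 1], who found the same numbers as the eigenvalues of a preconditioner. They align the singular spaces of consecutive layers and then use Kronecker products; see [6] for an exposition in operator form. Ghosh et al. [7, Lemma 1] obtain these numbers for matrix factorization by permuting the Hessian into rank-one blocks. Fang, Calhoun and Bi [8, Proposition 7] determine the top eigenvalue at balanced minima for anisotropic features.

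We borrow several ideas. Singular vectors are followed through the layers in [9, 10], and the gradients of the entries of the end-to-end matrix appear in [6, Remark 5]. Curvature is computed by directional derivatives in [11], and the input covariance is factored out of the Gauss-Newton matrix in [12]. Our contribution is to reduce the theorem to the orthogonality of those gradients, which takes one inner product to check.

## 2 Setup

Let $X\in\mathbb R^{n\times d_0}$ hold the inputs and $Y\in\mathbb R^{n\times d_L}$ the labels. The network has layers $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ for $\ell\in[L]=\{1,\dots,L\}$, with $p$ parameters in total. Its end-to-end matrix and loss are

$$M=W_L\cdots W_1,\qquad \mathcal L=\frac1{2n}\|XM^\top-Y\|_F^2 .$$

We list singular values $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ in decreasing order and continue the list with zeros. Empty products are identities, and $0^0=1$.

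### 2.1 Reading the Spectrum from Gradients

Let $J$ be the Jacobian of the predictions $XM^\top$ with respect to the parameters. The Gauss-Newton matrix $G=\frac1nJ^\top J$ and the neural tangent kernel (NTK) $\frac1nJJ^\top$ have the same non-zero eigenvalues. A statement about $\lambda_{ij}$ means that these eigenvalues, counted with multiplicity and padded with zeros, can be labelled by $(i,j)\in[d_L]\times[d_0]$ so that the statement holds. Appendix B.1 gives an explicit labelling.

**Assumption 1 (isotropic features).** $X\neq0$ and $X^\top X=\|X\|_2^2\,I_{d_0}$.

Equivalently, $X$ has full column rank and equal singular values, which is the form used in [4].

For $v\in\mathbb R^{d_0}$ and $u\in\mathbb R^{d_L}$, the *forward* and *backward signals* that reach layer $\ell$ are

$$v^{(\ell)}=W_{\ell-1}\cdots W_1v,\qquad u^{(\ell)}=W_{\ell+1}^\top\cdots W_L^\top u .$$

**Lemma 1.** *Let $(u_i)$ and $(v_j)$ be orthonormal bases of $\mathbb R^{d_L}$ and $\mathbb R^{d_0}$. Suppose that, at every layer $\ell$, the signals $u_i^{(\ell)}$ are pairwise orthogonal and so are the signals $v_j^{(\ell)}$. Then*

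$$\lambda_{ij}\le\frac{\|X\|_2^2}{n}\sum_{\ell=1}^L\|u_i^{(\ell)}\|^2\,\|v_j^{(\ell)}\|^2, \tag{1}$$

*with equality under Assumption 1.*

Signals are allowed to vanish, so narrow or rank-deficient layers need no separate treatment. All proofs are in Appendix A.

### 2.2 Shallow Networks

With two layers, each signal crosses at most one weight matrix. Lemma 1 then applies with no condition on the weights, and gives the theorem of [4, Section 2.2].

**Theorem 2.** *If $L=2$, then*

$$\lambda_{ij}\le\frac{\|X\|_2^2}{n}\left(\sigma_i^2(W_2)+\sigma_j^2(W_1)\right),$$

*with equality under Assumption 1.*

## 3 Strongly Balanced Deep Networks

At greater depth, balance keeps the signals orthogonal.

**Assumption 2 (strong balance).** $W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}$ for every $\ell\in[L-1]$.

Comparing the eigenvalues of the two sides shows that all layers have the same singular values. We write $\sigma_i$ for them.

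**Theorem 3 (main theorem of [4]).** *Under Assumption 2, for every $X$, the eigenvalues of the NTK satisfy*

$$\lambda_{ij}\le\frac{\|X\|_2^2}{n}\cdot\begin{cases}\dfrac{\sigma_i^{2L}-\sigma_j^{2L}}{\sigma_i^2-\sigma_j^2},&\sigma_i\ne\sigma_j,\\[2ex] L\,\sigma_i^{2(L-1)},&\sigma_i=\sigma_j,\end{cases} \tag{2}$$

*with equality under Assumption 1.*

The indices run over all of $[d_L]\times[d_0]$. Pairs with exactly one zero singular value must be included for the list to be complete (Appendix B.2).

**Comparison with earlier proofs.** The shortest earlier argument we know is that of [4], which parallels [5]. It has four steps:

1. Vectorize the Jacobian and write the NTK as a sum of $L$ Kronecker products.
2. Identify the Gram matrices of the partial products with powers of $W_1^\top W_1$ and $W_LW_L^\top$. These identities are stated without proof in [4].
3. Bound the eigenvalues summand by summand.
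4. For equality, construct common eigenvectors of the summands.

Step 3 invokes Assumption 1 and can fail without it (Appendix B.3). A complete proof along this route therefore needs a further comparison argument for general $X$.

Our proof uses no vectorization, Kronecker products, matrix powers or simultaneous diagonalization, and it decomposes neither $X$ nor the intermediate layers. Step 2 shrinks to multiplying one eigenvector equation by $W_\ell$. The other three steps give way to one inner product and one inequality, (3) and (4) in Appendix A. These give the bound for every $X$ and its equality case together.

**Corollary 4.** *Under Assumption 2,*

$$\frac{\|X\|_2^2}{n}\,\sigma_1^{2(L-1)}\le\lambda_{\max}(G)\le L\,\frac{\|X\|_2^2}{n}\,\sigma_1^{2(L-1)} .$$

This corollary is stated in [4]. Its lower bound does not follow from (2), so we prove it directly.

## 4 Dependence on Data

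Following the forward signals through the last layer links the $\sigma_i$ to the data, and gives the theorem of [4, Section 4]. Under Assumption 1, write a thin singular value decomposition as $X=\|X\|_2\,U_XV_X^\top$.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and that $M^\top=X^\dagger Y$ is the least-squares solution. Then*

$$\sigma_i=\|X\|_2^{-1/L}\,\sigma_i^{1/L}(U_X^\top Y),$$

*and*

$$\lambda_{\max}(G)=L\left(\frac{\|X\|_2^2}{n}\right)^{1/L}\left(\frac{\|U_X^\top Y\|_2^2}{n}\right)^{1-1/L}\le L\left(\frac{\|X\|_2^2}{n}\right)^{1/L}\left(\frac{\|Y\|_2^2}{n}\right)^{1-1/L}.$$

*The last inequality is an equality when $\mathcal L=0$.*

**Exactness of the approximation.** At a least-squares solution, $G$ is the Hessian itself, as noted in [8, 10]. Indeed, along a line in parameter space,

$$n\ddot{\mathcal L}=\|X\dot M^\top\|_F^2+\langle X^\top(XM^\top-Y),\ddot M^\top\rangle,$$

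and the normal equations remove the second term.

**Dependence on labels.** For one-hot labels, $Y^\top Y$ is the diagonal matrix of class sizes. Hence $\|Y\|_2^2/n$ is the largest class proportion, which recovers the link between sharpness and class imbalance found in [4].

## Appendix A: Deferred Proofs

We use Weyl's monotonicity principle: if $A\preceq B$ are symmetric, their $k$-th largest eigenvalues satisfy $\lambda_k(A)\le\lambda_k(B)$. To see this, take a unit vector $z$ in the span of the top $k$ eigenvectors of $A$ that is orthogonal to the top $k-1$ eigenvectors of $B$. Then $\lambda_k(A)\le z^\top Az\le z^\top Bz\le\lambda_k(B)$.

Throughout, $c=\|X\|_2^2/n$.

**Proof of Lemma 1.** Holding the bases fixed, let $g_{ij}\in\mathbb R^p$ be the gradient of $u_i^\top Mv_j$ with respect to the parameters. This scalar equals $u_i^{(\ell)\top}W_\ell\,v_j^{(\ell)}$, so the $\ell$-th block of $g_{ij}$ is $u_i^{(\ell)}v_j^{(\ell)\top}$. Hence

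$$\langle g_{ij},g_{i'j'}\rangle=\sum_{\ell=1}^L\langle u_i^{(\ell)},u_{i'}^{(\ell)}\rangle\,\langle v_j^{(\ell)},v_{j'}^{(\ell)}\rangle . \tag{3}$$

By hypothesis, the $g_{ij}$ are therefore pairwise orthogonal. So, up to zeros, the eigenvalues of $B=c\sum_{i,j}g_{ij}g_{ij}^\top$ are the numbers $c\|g_{ij}\|^2$. By (3), these are the right-hand sides of (1).

Let $\dot M$ be the derivative of $M$ in a direction $\Delta\in\mathbb R^p$. Its entries in the two bases are $u_i^\top\dot Mv_j=\langle g_{ij},\Delta\rangle$. Thus

$$\Delta^\top G\Delta=\frac1n\|X\dot M^\top\|_F^2\le c\,\|\dot M\|_F^2=c\sum_{i,j}\langle g_{ij},\Delta\rangle^2=\Delta^\top B\Delta . \tag{4}$$

So $0\preceq G\preceq B$, and matching the eigenvalues in decreasing order gives (1). Under Assumption 1, (4) is an equality and $G=B$. ∎

From here on, $(v_j)$ is an orthonormal eigenbasis of $W_1^\top W_1$ and $(u_i)$ is one of $W_LW_L^\top$, both ordered by decreasing eigenvalue.

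**Proof of Theorem 2.** The signals at layer 1 are $W_2^\top u_i$ and $v_j$, and those at layer 2 are $u_i$ and $W_1v_j$. By the choice of bases, each of the four families is orthogonal, with $\|W_2^\top u_i\|=\sigma_i(W_2)$ and $\|W_1v_j\|=\sigma_j(W_1)$. Apply Lemma 1. ∎

**Proof of Theorem 3.** We claim that

$$W_\ell^\top W_\ell\,v_j^{(\ell)}=\sigma_j^2\,v_j^{(\ell)}\qquad\text{for all }\ell\in[L].$$

For $\ell=1$ this is the choice of $v_j$. Multiplying the claim for $\ell<L$ by $W_\ell$ gives $W_\ell W_\ell^\top v_j^{(\ell+1)}=\sigma_j^2v_j^{(\ell+1)}$, which by Assumption 2 is the claim for $\ell+1$.

By the claim, crossing a layer multiplies $\langle v_j^{(\ell)},v_{j'}^{(\ell)}\rangle$ by $\sigma_j^2$. The same reasoning applies to the backward signals, since they are the forward signals of the balanced network $(W_L^\top,\dots,W_1^\top)$. Hence

$$\langle v_j^{(\ell)},v_{j'}^{(\ell)}\rangle=\sigma_j^{2(\ell-1)}\delta_{jj'},\qquad\langle u_i^{(\ell)},u_{i'}^{(\ell)}\rangle=\sigma_i^{2(L-\ell)}\delta_{ii'} . \tag{5}$$

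Lemma 1 now gives

$$\lambda_{ij}\le c\sum_{\ell=1}^L\sigma_i^{2(L-\ell)}\sigma_j^{2(\ell-1)}, \tag{6}$$

with equality under Assumption 1. Summing the geometric progression gives (2). ∎

**Proof of Corollary 4.** Each term of the sum in (6) is at most $\sigma_1^{2(L-1)}$, which proves the upper bound.

For the lower bound, put $a=u_1^{(1)}$, so that $\|a\|^2=\sigma_1^{2(L-1)}$ by (5). We may assume $a\ne0$. Take a unit vector $w$ with $\|Xw\|=\|X\|_2$, and let $\Delta$ have first block $aw^\top$ and all other blocks zero. Then $\|\Delta\|=\|a\|$ and $\dot M^\top u_1=\|a\|^2w$. Therefore

$$\Delta^\top G\Delta\ge\frac1n\|X\dot M^\top u_1\|^2=c\,\|a\|^4=c\,\sigma_1^{2(L-1)}\|\Delta\|^2 .\qquad∎$$

**Proof of Theorem 5.** The claim in the proof of Theorem 3 includes $\ell=L$. So (5) extends across the last layer to $\langle Mv_j,Mv_{j'}\rangle=\sigma_j^{2L}\delta_{jj'}$, and $\sigma_j(M)=\sigma_j^L$. On the other hand, $M^\top=\|X\|_2^{-1}V_XU_X^\top Y$ with $V_X$ orthogonal, so $\sigma_j(M)=\sigma_j(U_X^\top Y)/\|X\|_2$. This proves the first formula.

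Equality in (6) gives $\lambda_{\max}(G)=cL\sigma_1^{2(L-1)}$, and substituting $\sigma_1$ gives the second formula. Finally, $\|U_X^\top Y\|_2\le\|Y\|_2$. If $\mathcal L=0$, the columns of $Y=XM^\top$ lie in the range of $U_X$, and the two norms agree. ∎

## Appendix B: Further Remarks

Nothing in this appendix is used in the proofs above.

### B.1 An Explicit Labelling

In Theorems 2 and 3, the index $i$ can be tied to the output direction $u_i$. Write $G=\sum_iG_i$, where $G_i$ is the symmetric matrix with $\Delta^\top G_i\Delta=\frac1n\|X\dot M^\top u_i\|^2$. As in (4),

$$0\preceq G_i\preceq c\sum_jg_{ij}g_{ij}^\top .$$

The $G_i$ therefore have mutually orthogonal ranges, each of dimension at most $d_0$, and their non-zero eigenvalues together are those of $G$. Since $\|g_{ij}\|$ is non-increasing in $j$, monotonicity shows that both theorems hold with $\lambda_{ij}=\lambda_j(G_i)$.

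### B.2 Number of Non-zero Eigenvalues

Let $L\ge2$, and let $k$ be the common rank of the layers of a balanced network. The sum in (6) is positive exactly when $i\le k$ or $j\le k$. Under Assumption 1 there are thus $k(d_0+d_L-k)$ non-zero eigenvalues, in agreement with the rank formula of [12].

This number can exceed the count $(\min_\ell d_\ell)^2$ given in the discussion in [4, Section 3]. For example, take $X=\sqrt2\,I_2$, $W_1=(1\;\;0)$ and $W_2=(1)$. Then

$$J=\sqrt2\begin{pmatrix}1&0&1\\0&1&0\end{pmatrix},$$

so the NTK has eigenvalues $2$ and $1$, although $\min_\ell d_\ell=1$.

### B.3 Bounding the Summands Separately

Take $L=2$, $W_1=W_2=\operatorname{diag}(1,0)$ and $X=\operatorname{diag}(1,2)$. The contributions of the two layers give

$$JJ^\top=\operatorname{diag}(1,4,0,0)+\operatorname{diag}(1,0,1,0),$$

whose eigenvalues are $4,2,1,0$. The summand-by-summand estimates $\sigma_i^2\lambda_j(XX^\top)+\lambda_j(XW_1^\top W_1X^\top)$ are $5,1,1,0$. Two eigenvalues exceed $1$ but only one estimate does, so these estimates fail under every labelling. The bounds that Theorem 3 gives for $JJ^\top$ are $8,4,4,0$, and they hold.
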